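# Testing the Manifold Hypothesis in Polynomial Time: The Threshold Is Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Fefferman, Mitter and Narayanan formalized the manifold hypothesis as a decision problem: given arbitrary data, decide up to constant factors whether some $d$-dimensional manifold of volume at most $V$ and reach at least $\tau$ fits them with mean squared error $\varepsilon$. Their algorithm takes time exponential in $V/\tau^d$. Here, we determine for which $d$ polynomial time is possible. For $d\le3$, we give a deterministic polynomial-time test whose approximation factors do not depend on the ambient dimension. It assumes nothing about noise, outliers or sampling. For $d\ge4$, we prove that the problem is NP-hard for every constant factor. The threshold is topological. Local fits of curves and surfaces can always be glued. In dimension three, the obstructions are isolated defects, which can be paired by a matching algorithm. In dimension four, they encode linear equations modulo two.

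## 1 Introduction

The *manifold hypothesis* says that high-dimensional data tend to lie near a low-dimensional manifold. Narayanan and Mitter (2010) and Fefferman, Mitter and Narayanan (2016; henceforth FMN) made it testable by bounding the volume and the reach of the manifold. They showed that the number of samples needed does not depend on the ambient dimension $n$. FMN also gave a test, which enumerates configurations of approximate tangent planes and uses $\exp(C(V/\tau^d)\,n\ln\tau^{-1})$ arithmetic operations.

Other guarantees rest on a model of the data. Genovese et al. (2012) and Fefferman et al. (2019, 2023) assume noisy samples from a density bounded below on a manifold. Fefferman et al. (2020) assume that the data are locally close to full $d$-dimensional discs. In these settings the data determine the tangent planes. Arbitrary data may occupy only a thin part of the manifold, so the missing tangent directions must be chosen consistently.

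This difficulty is absent when one fits functions (Fefferman and Klartag, 2009). O'Neill (2023) showed that it creates a topological obstruction to exact interpolation by manifolds. Under squared loss, one must also decide which data to sacrifice in order to remove an obstruction. We are not aware of a published polynomial-time algorithm for the FMN problem, even for curves.

In this work, we classify the problem for every fixed $d$. Unless $\mathrm P=\mathrm{NP}$, it has a polynomial-time algorithm **if and only if $d\le3$**.

**Structure and main contributions:**

- §2 recalls the testing problem.
- In §3, we state the classification and compute local fits by semidefinite programming.
- In §4, we show that a generic perturbation glues local fits of curves and surfaces.
- In §5, we reduce dimension three to a minimum $T$-join.
- In §6, we rule out efficient tests for $d\ge4$.

## 2 Background

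Let $\mathcal H=\ell^2\supset\mathbb R^n$, and write $B(A,t)$ for the open $t$-neighborhood of a point or set $A$. The *reach* of $M\subset\mathcal H$ is the largest $\tau$ such that every point of $B(M,\tau)$ has a unique nearest point on $M$. Let $\mathcal G(d,V,\tau)$ consist of the compact, boundaryless, $d$-dimensional $C^2$ submanifolds with volume at most $V$ and reach at least $\tau$. As in FMN, they need not be connected.

**Definition 1 (Manifold test).** The input of $\mathrm{Test}(d,C)$ is a finite set $X\subset\mathbb Q^n$ with positive rational weights $w_x$, and positive rationals $V,\tau,\varepsilon$. Put
$$L(M)=\sum_{x\in X}w_x\operatorname{dist}(x,M)^2 .$$
The test must accept if some $M\in\mathcal G(d,V,\tau)$ has $L(M)\le\varepsilon$. It must reject if no $M\in\mathcal G(d,CV,\tau/C)$ has $L(M)\le C\varepsilon$.

FMN also confine data and manifolds to the unit ball. The manifolds certified by our test lie within distance $\tau$ of the data, so we enlarge that radius to at most $1+\tau$. Our hard instances can be rescaled into the unit ball.

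We use two facts about reach.

- **(F1)** A compact submanifold of a Euclidean space has reach at least $\tau$ if and only if $\operatorname{dist}(q-p,T_pM)\le|q-p|^2/2\tau$ for all $p,q\in M$ (Federer, 1959, Thm. 4.18).
- **(F2)** If $M\subset\mathcal H$ has reach at least $\tau$, then within $B(p,\tau/C_d)$, $p\in M$, it coincides with a graph over $p+T_pM$. The graphing function satisfies $f(0)=0$, $Df(0)=0$ and $\|D^2f\|\le C_d/\tau$ (FMN, Claim 1).

## 3 Testing the Manifold Hypothesis by Local Fits

**Theorem 2.**

1. *For $d\in\{1,2,3\}$ there is a constant $C$ such that $\mathrm{Test}(d,C)$ has a deterministic algorithm running in time polynomial in the input length. When it accepts, a witnessing manifold exists in $\mathbb R^{n+C}$.*
2. *For every $d\ge4$ and every $C\ge1$, $\mathrm{Test}(d,C)$ is NP-hard, already for $n=d+7$.*

Until §6, let $d\le3$ and pad the data so that $n\ge4$. We rescale so that $\tau$ is a large absolute constant. Constants are chosen in the order
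$$1\ll\rho\ll R\ll m,\qquad 10^{-4}=\eta\gg\kappa'\gg\kappa\gg1/\tau,$$
followed by small constants $\beta,r_0,\gamma,r,\delta$, each depending on its predecessors. The letter $C$ denotes a constant depending only on those already fixed.

We first remove distant outliers and account for the volume.

**Proposition 3 (Preprocessing).** *In polynomial time one can either correctly reject, or compute $X_0\subset X$ and a maximal $1$-separated set $Z\subset X_0$ with the following properties.*

1. *$|Z|\le CV$, and every ball of radius $100R$ centered in $X_0$ contains fewer than $m$ points of $Z$.*
2. *Any compact $d$-manifold $M$, possibly empty, can be enlarged by at most $CV$ unit spheres in $\mathbb R^n$, at distance at least $1$ from $M$ and from each other, to a manifold $M'$ with*
$$L(M')\le C\varepsilon+64L_0(M),\qquad L_0(M):=\sum_{x\in X_0}w_x\min\{1,\operatorname{dist}(x,M)^2\}.$$

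For an affine subspace, or *flat*, $F$, let $\pi_F$ be the nearest-point map and $\Pi_F$ its linear part. Put $g_F(x)=x-\pi_F(x)$. The distance between the directions of two flats is $\|\Pi_F-\Pi_{F'}\|$.

**Definition 4 (Patch).** A *$(k,\kappa)$-patch* on a ball $B\subset\mathcal H$ is a $C^2$ map $g:B\to\mathcal H$, together with a $k$-flat $F$, such that $g-g_F$ and its first two derivatives are bounded by $\kappa$. Its *cost* is $\sum_{x\in X_0\cap B}w_x\min\{1,|g(x)|^2\}$.

**Proposition 5 (Local fit).** *Let $1\le k\le3$ and $\varepsilon'>0$, and let $B$ have its center in $Z$ and radius at most $13R$. For small $\kappa$, one can compute in polynomial time a $k$-flat $F\subset\mathbb R^n$ and a number $a$ such that:*

1. *some $(k,C\kappa)$-patch with flat $F$ maps $B\cap\mathbb R^n$ into $\mathbb R^n$ and has cost at most $a$;*
2. *$a\le C\operatorname{cost}(g)+\varepsilon'$ for every $(k,\kappa)$-patch $g$ on $B$.*

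*Here $C$ depends only on $R$.*

The proof avoids a search over tangent planes by relaxing projections to their convex hull, as in robust subspace recovery (Lerman et al., 2015). The next lemma says that two disagreeing fits force the data into a lower dimension.

**Lemma 6.** *If the directions of two $(3,\kappa)$-patches $g,g'$ on $B$ differ by more than $1/100$, then some $(2,201\kappa)$-patch on $B$ has cost at most $C(\operatorname{cost}g+\operatorname{cost}g')$.*

For each $z\in Z$, apply Proposition 5 on $B(z,13R)$ with parameters $(d,\kappa)$ and $\varepsilon'=\varepsilon/|Z|$. Call the flat, the patch and the number $F_z,g_z,a_z$, and put $\Pi_z=\Pi_{F_z}$. If $d=3$, apply it also on $B(z,7R)$ with parameters $(2,\kappa')$, obtaining $S_z,h_z,b_z$. All these patches have flatness parameter at most $\eta$.

Suppose that $M^*\in\mathcal G(d,V,\tau)$ has $L(M^*)\le\varepsilon$. Let $L_z$ be $\varepsilon/|Z|$ plus the contribution of $B(z,13R)$ to $L_0(M^*)$. Then
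$$a_z\le CL_z,\qquad\sum_zL_z\le(m+1)\varepsilon.\tag{1}$$
The proofs for this section are in Appendix A.

## 4 Genericity of Gluing for Curves and Surfaces

Following FMN and Fefferman et al. (2019), we average the local equations and project the average onto a field of normal spaces. The new issue is that neighboring flats may point in unrelated directions.

Work in $\mathbb R^n$. Let $(\theta_z)$ be a smooth partition of unity on $B(Z,3/2)$ with bounded derivatives and $\operatorname{supp}\theta_z\subset B(z,2)$. Let $Z^+\subset Z$, with $Z^+=\emptyset$ if $d\le2$. Set
$$(\bar g_z,\bar\Pi_z)=\begin{cases}0.9\,(g_z,\Pi_z)+0.1\,(h_z,\Pi_{S_z}),&z\in Z^+,\\(g_z,\Pi_z),&z\notin Z^+,\end{cases}$$
and define $G=\sum_z\theta_z\bar g_z$ and $Q=\sum_z\theta_z\bar\Pi_z$.

Call $x\in X_0$ an *inlier* if every $g_z$, $z\in Z$, and every $h_z$, $z\in Z^+$, that is defined at $x$ has norm at most $\delta$ there. Markov's inequality and convexity give
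$$w(\text{non-inliers})+\sum_{\text{inliers }x}w_x|G(x)|^2\le C\Big(\sum_{z\in Z}a_z+\sum_{z\in Z^+}b_z\Big).\tag{2}$$
Let $Y$ be any set of inliers, let $k=\min\{d,2\}$, and list eigenvalues in decreasing order.

**Proposition 7 (Generic gap).** *There is a smooth symmetric matrix field $\tilde Q$ with bounded derivatives and $\|\tilde Q-Q\|\le\beta\le10^{-3}$ that has the following property. Within distance $1/C$ of every $y\in Y$ with $\lambda_{k+1}(Q(y))\le0.97$, the span $E_k$ of the top $k$ eigenvectors of $\tilde Q$ is well defined. It has bounded first and second derivatives, and $\langle v,DG\,v\rangle\ge|v|^2/50$ for $v\perp E_k$.*

Symmetric matrices with a repeated eigenvalue have codimension two (von Neumann and Wigner, 1929). Wherever the gap could close, the inliers lie near a curve. A random perturbation therefore avoids all crossings near the data.

The next result holds in every dimension.

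**Proposition 8 (Closing up).** *For every $d$ and $\Lambda\ge1$ there are $r_1,\delta_0,C>0$, independent of $n$, with the following property. Let $Y\subset\mathbb R^n$ be finite. On $B(Y,1/\Lambda)$, let $G$ be a $C^2$ map to $\mathbb R^n$ and $N$ a $C^2$ field of orthogonal projections with $d$-dimensional kernel. Assume that their first two derivatives are bounded by $\Lambda$, that $|G|\le\delta_0$ on $Y$, and that $\langle v,DG\,v\rangle\ge|v|^2/\Lambda$ on the range of $N$. Put $\Gamma=\{NG=0\}$.*

1. *In each $B(y,r_1)$, $y\in Y$, the set $\Gamma$ is a graph over $y+\ker N(y)$ with first and second derivatives at most $C$. Moreover, $\operatorname{dist}(y,\Gamma)\le C|G(y)|$.*
2. *Some compact boundaryless $d$-manifold $M\subset\mathbb R^{n+1}\cap B(Y,3)$ has reach at least $1/C$ and satisfies $\operatorname{dist}(y,M)\le C|G(y)|$ on $Y$. Its volume is at most $C$ times the number of sets of diameter $r_1/2$ needed to cover $Y$.*

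**Theorem 9.** *For $d\le2$ there is a compact boundaryless $d$-manifold $M$ with reach at least $1/C$, volume at most $C|Z|$, and $L_0(M)\le C\sum_za_z$.*

The test for $d\le2$ accepts exactly when $\sum_za_z$ obeys the bound implied by (1). Theorem 9 and Proposition 3 show that it is correct. The proofs are in Appendix B.

## 5 Pairing Defects in Dimension Three

Let $d=3$. Where the data lie on a surface, one tangent direction is free. Where they are thicker, it is forced. If the forced directions around a disc form a Möbius band, they cannot be extended over the disc. One can remove such a defect by flattening the data along a path that ends at another defect or at a hole cut in the data. We now price these operations.

**Definition 10.** A point $z\in Z$ is *loose* if $\|\Pi_z-\Pi_{z'}\|>1/100$ for some $z'\in Z$ with $|z-z'|\le3\rho$. The *price* of $z\in Z$ is
$$p_z=\sum_{|z'-z|\le5R}b_{z'}.$$
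Let $Z^\circ=\{z:\operatorname{dist}(z,S_z)\le3\}$, and join two points of $Z^\circ$ by an edge if their distance is at most $3\rho$. A *cluster* is a connected component of the subgraph of loose vertices.

For $z\in Z^\circ$, fix boundedly many rational *probes* that form a $1$-dense subset of $S_z\cap B(z,R)$. The *hole* at $z$ is a unit ball centered at a probe that contains the least weight of $X_0$. Let $q_z$ be that weight. The vertex $z$ is *solid* if $q_z>p_z$.

For oriented $3$-flats, let $s(F,F')\in\mathbb F_2$ be $0$ if the projection $F\to F'$ has positive determinant, and $1$ otherwise. Orient each $F_z$ arbitrarily and put
$$o(z,z',z'')=s(F_z,F_{z'})+s(F_{z'},F_{z''})+s(F_{z''},F_z).$$
For $W\subset Z^\circ$, let $o_W$ equal $o$ on triples in $W$ and $0$ on other triples. Call $W$ *saturated* if it contains every cluster that it meets.

Let $W$ be connected and saturated, with all vertices solid. Set $\operatorname{par}(W)=1$ if there is a mod-2 sum $c$ of triangles such that:

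- each triangle has its vertices in $Z^\circ$ and diameter at most $\rho/4$;
- no edge of $\partial c$ has an endpoint in $B(W,6\rho)$;
- $o_W(c)=1$.

Otherwise set $\operatorname{par}(W)=0$. Gaussian elimination computes this bit.

**Proposition 11.** *$\operatorname{par}(W)$ is the mod-2 sum of the parities of the clusters in $W$.*

**The algorithm.** Choose one *terminal* in each cluster that is entirely solid and has parity $1$. Give the edge $zz'$ length $p_z+p_{z'}$. Add a sink, joined to each $z\in Z^\circ$ by an edge of length $p_z+q_z$. Compute a shortest edge set $J$ whose odd-degree vertices in $Z^\circ$ are exactly the terminals. This is a minimum $T$-join, which takes polynomial time (Edmonds and Johnson, 1973). The same device pairs frustrated faces in planar spin glasses (Barahona, 1982). Finally, put
$$\mathrm{score}=\sum_za_z+\sum_{z\text{ loose}}p_z+\operatorname{length}(J).$$

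**Theorem 12.**

1. *If some $M^*\in\mathcal G(3,V,\tau)$ has $L(M^*)\le\varepsilon$, then $\mathrm{score}\le C\varepsilon$.*
2. *There is always a compact boundaryless $3$-manifold $M\subset\mathbb R^{n+C}$ with reach at least $1/C$, volume at most $C|Z|$, and $L_0(M)\le C\cdot\mathrm{score}$.*

The test accepts exactly when the bound in part 1 holds. With Proposition 3, this completes Theorem 2(1). The proofs are in Appendix C.

## 6 Ruling Out Efficient Tests in Higher Dimensions

For $d=4$, data filling a three-dimensional region leave one tangent direction free. If the region has tunnels, the resulting line bundle carries one bit per tunnel. A thin band along a loop prescribes the sum of the bits that the loop encloses. Fitting a manifold thus means satisfying as many linear equations as possible. Chen and Freedman (2011) use a related encoding for homology localization.

**Theorem 13.** *For $d\ge4$, $C\ge1$ and data in $\mathbb Q^{d+7}$, it is NP-hard to distinguish the following cases:*

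1. *some $M\in\mathcal G(d,V,\tau)$ contained in $\mathbb R^{d+8}$ has $L(M)\le\varepsilon$;*
2. *every $M\in\mathcal G(d,\infty,\tau/C)$ has $L(M)>C\varepsilon$.*

This implies Theorem 2(2). The proof is in Appendix D.

## 7 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the manifold hypothesis can be tested on arbitrary data in polynomial time exactly in dimensions one, two and three. Our constants are large and have not been optimized. Like the FMN test, ours certifies that a manifold exists without outputting it. That manifold may use a bounded number of coordinates beyond those of the data. We do not classify the variant in which it must stay in a prescribed $\mathbb R^n$.

---

# APPENDIX

## Overview

- Appendix A treats preprocessing and local fits.
- Appendix B proves the gluing results.
- Appendix C analyzes the algorithm in dimension three.
- Appendix D gives the hardness reduction.

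## A Proofs for Section 3

### A.1 Proposition 3

**Centers.** We use the filtering method of Lin and Vitter (1992). Suppose $M^*\in\mathcal G(d,V,\tau)$ has $L(M^*)\le\varepsilon$. By (F2), it has a $1$-net of size at most $k_0=CV$. Replace each net point by its nearest data point. Every $x\in X$ is then within $2+2\operatorname{dist}(x,M^*)$ of a chosen point.

Hence the following linear program has value at most $4\varepsilon$. Minimize $\sum_xw_xc_x$, where $c_x=\sum_{y\in X}f_{xy}(|x-y|-2)_+^2$, subject to
$$\sum_yf_{xy}=1,\qquad0\le f_{xy}\le u_y,\qquad\sum_yu_y\le k_0 .$$
Reject if it is infeasible or its value is larger. Rounding its coefficients to rationals changes only constants.

By Markov's inequality, the closed ball about $x$ of radius $r_x=2+\sqrt{2c_x}$ has $u$-mass at least $1/2$. Select disjoint balls greedily in order of increasing radius. This gives at most $2k_0$ centers, and every $x$ is within $2r_x$ of one. Discard the points with $c_x>1/2$.

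**Multiplicity.** A *conflict* is a $1/2$-separated set of $m$ remaining points in a ball of radius $100R$. For $m=m(R)$ large, (F2) implies that every conflict contains a point farther than $1/8$ from $M^*$. Such points have total weight at most $64\varepsilon$.

Search greedily for conflicts in the balls centered at remaining points. For each conflict found, subtract its least residual weight from all its members, and delete those that reach zero (Bar-Yehuda and Even, 1981). Each round charges at least one far point, so the deleted weight is at most $64m\varepsilon$. Reject if it is larger.

Let $X_0$ be the surviving points, with their original weights. The part of $X_0$ in each searched ball is covered by fewer than $m$ open balls of radius $1/2$. This bounds the multiplicity of $Z$. Since $X_0$ is within distance $6$ of the centers, $|Z|\le2k_0m$.

**Enlargement.** Go through the centers. Whenever one is farther than $2$ from the current manifold, add a unit $d$-sphere around it. Then $\operatorname{dist}(x,M')\le2r_x+2$. This is at most $C\sqrt{c_x}$ if $c_x>1/2$, and at most $8$ otherwise. Part 2 follows. ∎

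### A.2 Proposition 5

**The program.** Let $z$ be the center of $B$. The variables are a symmetric $n\times n$ matrix $A$, a vector $c$, and an affine map $\phi_x:\mathbb R^n\to\mathbb R^n$ for each $x\in X_0\cap B$. Minimize $\sum_xw_x|\phi_x(x)|^2$ subject to
$$0\preceq A\preceq I,\qquad\operatorname{tr}(I-A)\le k,\qquad|c|\le100R,$$
$$\|D\phi_x-A\|\le\kappa,\qquad|\phi_x(x)-c-A(x-z)|\le\kappa,$$
$$\|D\phi_x-D\phi_y\|\le\kappa|x-y|,\qquad|\phi_x(x)-\phi_y(x)|\le\kappa|x-y|^2 .$$
The feasible set is convex and bounded, and contains an explicit ball. The ellipsoid method therefore finds a feasible point with any prescribed additive error in polynomial time. Let $a$ be a large constant times its objective value.

**Part 2.** Let $g$ be a $(k,\kappa)$-patch with flat $F'$. Suppose that $|g|<1$ at some point of $X_0\cap B$. Then $|g|\le30R$ on $B$. Take $I-\Pi_{F'}$, $g_{F'}(z)$ and the first-order Taylor polynomials of $g$, all restricted and projected to $\mathbb R^n$. They are feasible, with objective at most $(30R)^2\operatorname{cost}(g)$.

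Otherwise $\operatorname{cost}(g)$ is the total weight in $B$, and we use $A=I$, $c=0$, $\phi_x(y)=y-z$.

**Part 1.** Let $P$ be spanned by the bottom $k$ eigenvectors of $A$. The trace bound gives $A\succeq1/4$ on $P^\perp$. Write points as $(u,v)\in P\oplus P^\perp$, and put
$$T=(A|_{P^\perp})^{-1}\Pi_{P^\perp},\qquad\psi_x=T\phi_x,\qquad t_x=|\psi_x(x)|\le4|\phi_x(x)|,\qquad v_0=\Pi_{P^\perp}z-Tc .$$
Since $\|D\psi_x-\Pi_{P^\perp}\|\le4\kappa$, the zero set of $\psi_x$ is the graph of an affine map $\ell_x:P\to P^\perp$, and
$$\|D\ell_x\|\le8\kappa,\qquad|v-\ell_x(u)|\le2|\psi_x(u,v)| .$$
If $t_x\le1$, the constraint involving $c$ also gives $|\ell_x(u_x)-v_0|\le C\kappa$.

Go through the points with $t_x\le1$ in order of increasing $t_x$. Keep $x$ if it is farther than $8t_x$ from all points kept earlier. For kept $x\ne y$, the constraints give
$$|v_x-v_y|\le t_x+t_y+C\kappa|x-y|\le|x-y|/2,$$
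so $|x-y|\le2|u_x-u_y|$. The point $x'=(u_x,\ell_x(u_x))$ is within $2t_x\le|x-y|$ of $x$. Therefore
$$|\ell_x(u_x)-\ell_y(u_x)|\le2|\psi_y(x')-\psi_x(x')|\le C\kappa|u_x-u_y|^2 .$$
From $D\ell_x=-(D_v\psi_x)^{-1}D_u\psi_x$ we also get $\|D\ell_x-D\ell_y\|\le C\kappa|u_x-u_y|$.

These are the hypotheses of Whitney's extension theorem (Stein, 1970, Ch. VI, Thm. 4). It gives $f:P\to P^\perp$ with $f(u_x)=\ell_x(u_x)$ at kept points and $\|f-v_0\|_{C^{1,1}}\le C\kappa$. The extension operator is linear, so testing against unit vectors shows that $C$ does not depend on $n$. The set is finite, so the extension is affine near each of its points and smooth everywhere.

Put $F=P+v_0$ and $g(u,v)=v-f(u)$, extended by the identity on $(\mathbb R^n)^\perp$. At kept points, $|g(x)|\le2t_x$. Any other point with $t_x\le1$ is within $8t_x$ of a kept $y$ with $t_y\le t_x$, so $|g(x)|\le18t_x$. A point with $t_x>1$ contributes at most $w_xt_x^2$. Thus $\operatorname{cost}(g)\le a$.

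Errors of size $\kappa/R$ in the diagonalization and in $F$ change only constants, so $F$ can be taken rational. ∎

### A.3 Lemma 6 and inequality (1)

Let $F,F'$ be the two flats. There is a unit vector $v$ parallel to $F$ with $|(I-\Pi_{F'})v|>1/100$. Let $\nu$ be the normalization of $(I-\Pi_{F'})v$, and put $u=\Pi_F\nu$. Then $|u|\ge\langle\nu,v\rangle>1/100$. Define
$$g''=g+\frac{u}{|u|^2}\langle\nu,g'-g\rangle .$$
Applied to $g_F$ and $g_{F'}$, this formula gives an affine map whose linear part is the projection $I-\Pi_F+uu^\top/|u|^2$, and whose values lie in the range of that projection. That map is $g_{F''}$ for a $2$-flat $F''$. The bounds on flatness and cost follow from the formula. This proves Lemma 6.

For (1), suppose first that $M^*$ misses $B(z,13R+1)$. Then every patch on $B(z,13R)$ costs at most $L_z$.

Otherwise choose $p\in M^*\cap B(z,13R+1)$, and let $F_z^*$ be the tangent flat at $p$. In the coordinates of (F2), $g_z^*(u,v)=v-f(u)$ is a $(d,\kappa)$-patch on $B(z,13R)$. It satisfies $|g_z^*(x)|\le2\operatorname{dist}(x,M^*)$, so it costs at most $4L_z$.

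In both cases $a_z\le CL_z$. The bound on $\sum_zL_z$ follows from Proposition 3(1). ∎

## B Proofs for Section 4

### B.1 Quantitative general position

**Lemma B.1.** *Let $\omega$ be a finite family of independent random variables, and let $\Phi_i(x,\omega)\ge0$, $x\in D_i$, be finitely many functions. Assume that:*

- *each $\Phi_i$ is $A$-Lipschitz in $x$ and depends on at most $A$ variables;*
- *each variable affects at most $A$ functions;*
- *$\Pr[\Phi_i(x,\omega)\le t]\le At^{j+1}$ for all $x$ and $t>0$;*
- *each $D_i$ is covered by $A\gamma^{-j}$ subsets of diameter at most $\gamma$.*

*If $\gamma\le\gamma_0(A,j)$, then for some $\omega$ all $\Phi_i$ exceed $\gamma$ everywhere.*

*Proof.* Choose one point in each covering set. The event that $\Phi_i\le(A+1)\gamma$ at some chosen point has probability at most $A^2(A+1)^{j+1}\gamma$. It shares variables with at most $A^2$ other such events. For small $\gamma$, the local lemma (Erdős and Lovász, 1975) gives an outcome that avoids them all. The Lipschitz bound completes the proof. ∎

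### B.2 Proposition 7

We have
$$DG-(I-Q)=\sum_z\theta_z\,(D\bar g_z-I+\bar\Pi_z)+\sum_z\bar g_z\otimes\nabla\theta_z .$$
Hence, on $B(Y,r_0)$,
$$\|DG-(I-Q)\|\le\eta+C(\delta+r_0)\le10^{-3}.\tag{3}$$

**Covering the inliers.** For $y,y'\in Y\cap B(z,1)$, the bound $|g_z|\le\delta$ gives $|y-y'|\le2|\Pi_z(y-y')|+4\delta$. Thus, for $10\delta\le t\le1$,
$$Y\cap B(z,1)\text{ is covered by }Ct^{-3}\text{ sets of diameter at most }t.\tag{4}$$

Let $Y'=\{y\in Y:\lambda_2(Q(y))\le0.99\}$. Fix $y\in Y'$ and a top unit eigenvector $v$ of $Q(y)$. Let $\Delta$ be a difference of two points of $Y\cap B(y,r_0)$. By (3), and since $Q$ varies by at most $10^{-3}$ on this ball,
$$0.01\,|\Pi_{v^\perp}\Delta|\le|(I-Q(y))\Delta|\le2\delta+0.002|\Delta| .$$
Hence $|\Delta|\le2|\langle v,\Delta\rangle|+250\delta$. Together with (4), this covers $Y'\cap B(z,1)$ by $C/\gamma$ sets of diameter at most $\gamma$, provided $\delta\ll\gamma$. The constant is independent of $\gamma$ and $\delta$.

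**The perturbation.** Put $\beta=1/(1000m)$. Let $H_z$ be the sum of the ranges of $\bar\Pi_{z'}$ over $|z'-z|\le4$. Its dimension is at most $5m$. Let the $\omega_z$ be independent, with $\omega_z$ uniform among symmetric operators on $H_z$ of norm at most $\beta$. Set $\tilde Q=Q+\sum_z\theta_z\omega_z$. We claim that, at each point $x$,
$$\Pr[\lambda_k(\tilde Q)-\lambda_{k+1}(\tilde Q)\le t]\le Ct^2.\tag{5}$$
This is an estimate of the type due to Minami (1996), and we prove it directly.

We may assume $t\le\beta/2$. Choose $z$ with $\theta_z(x)\ge1/m$, and condition on all variables except $\omega_z$. We have $\lambda_k(\tilde Q)\ge0.9/m-\beta\ge6\beta$. On the event in (5), two eigenvalues therefore lie within $2t$ of some $\lambda\in t\mathbb Z\cap[4\beta,2]$. So $|(\tilde Q-\lambda)v|\le2t|v|$ on a two-dimensional space.

Write $\tilde Q$ in blocks $Q_{ij}$ for $H_z\oplus H_z^\perp$. The range of $Q(x)$ lies in $H_z$. Thus $Q_{12}$ and $Q_{22}$ have norm at most $\beta$ and do not involve $\omega_z$. The second block row gives $|v_2|\le2|v|/3$, so $|v_1|\ge|v|/3$. Eliminating $v_2$ gives
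$$\big|\big(Q_{11}-\lambda-Q_{12}(Q_{22}-\lambda)^{-1}Q_{21}\big)v_1\big|\le8t|v_1| .$$
This Schur complement therefore has two eigenvalues in $[-8t,8t]$.

It equals $\theta_z(x)\omega_z$ plus a fixed bounded matrix, so it has bounded density. Lebesgue measure on symmetric matrices induces an eigenvalue density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$. The probability is thus at most $Ct^3$. Summing over $\lambda$ proves (5).

**Conclusion.** Lemma B.1 with $j=1$ gives a gap of at least $\gamma$ on $Y'$. If $y\notin Y'$ and $\lambda_{k+1}(Q(y))\le0.97$, then $k=2$ and the gap is at least $0.02-2\beta$. A gap of $\gamma/2$ persists within distance $1/C$ of these points.

There, the resolvent formula for spectral projections bounds the derivatives of $E_k$ independently of $n$. For $v\perp E_k$ we have $\langle v,Qv\rangle\le0.973|v|^2$, and (3) gives the last assertion. ∎

### B.3 Proposition 8

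**Part 1.** Near $y$, the equation $NG=0$ is equivalent to $\Psi_y(x):=N(y)N(x)G(x)=0$. The map $\Psi_y$ has bounded second derivative, and $D\Psi_y(y)=N(y)DG(y)+O(\Lambda\delta_0)$. On the range of $N(y)$, this derivative has an inverse of norm at most $2\Lambda$. The contraction-mapping proof of the implicit function theorem gives part 1, with constants depending only on $\Lambda$.

**Part 2.** Put $s=r_1/100$ and take $\delta_0\ll s$. Let $\{y_i\}$ be a maximal $s$-separated subset of $Y$. By part 1, a set of diameter $r_1/2$ contains boundedly many $y_i$.

A product of cutoffs gives a function $\psi_0$ with values in $[0,2]$ and bounded derivatives. It vanishes on $\bigcup_iB(y_i,2s)$ and equals $2$ outside $\bigcup_iB(y_i,3s)$. Let $\zeta_i$ be a cutoff equal to $1$ on $B(y_i,4s)$ and supported in $B(y_i,5s)$. Set
$$\psi=\psi_0\Big(1+\sum_i\zeta_i\omega_i\Big).$$
Here the $\omega_i$ are independent random affine functions of $(I-N(y_i))(x-y_i)$. Their $d+1$ coefficients are uniform in a fixed ball, small enough that $|\sum_i\zeta_i\omega_i|\le1/4$.

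On $\Gamma\cap B(y_i,4s)$, the function $\Phi=|\psi-1|+|\nabla_\Gamma\psi|$ is $C$-Lipschitz. Where $\psi_0\le1/2$, we have $\Phi\ge3/8$. Elsewhere, $\omega_i\mapsto(\psi,\nabla_\Gamma\psi)(x)$ is an affine bijection with bounded inverse, because $\Gamma$ is a graph of bounded slope. Thus $\Pr[\Phi\le t]\le Ct^{d+1}$. Lemma B.1 with $j=d$ gives an outcome with $\Phi\ge1/C$.

Define
$$M=\Big\{(x,t):x\in\Gamma\cap\bigcup_iB(y_i,4s),\quad(t-1)^2+\psi(x)=1\Big\}.$$
This set is compact, since $\psi\ge3/2$ outside $\bigcup_iB(y_i,3s)$.

Locally, $M$ is defined by $\Psi_{y_i}=0$ and the displayed equation. Since $\Phi\ge1/C$, the differential of this system has a bounded right inverse on $M$. Its second derivative is also bounded. Hence $M$ is a boundaryless $C^2$ manifold, and Taylor's formula gives $\operatorname{dist}(q-p,T_pM)\le C|q-p|^2$ when $|q-p|\le s$. For $|q-p|>s$ this inequality is immediate. By (F1), the reach is at least $1/C$.

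The point $x\in\Gamma$ nearest to $y\in Y$ has $\psi(x)=0$, so $(x,0)\in M$. Finally, each set $(\Gamma\cap B(y_i,4s))\times[0,2]$ is covered by boundedly many balls to which (F2) applies. This gives the volume bound. ∎

### B.4 Theorem 9

Let $Y$ be the set of all inliers. Since $\operatorname{tr}Q=d$, we have $\lambda_{d+1}(Q)\le2/3$ everywhere. Apply Proposition 7, and then Proposition 8 with $N$ the projection onto $E_d^\perp$. The resulting $\Lambda$ does not depend on $\delta$, so we may take $\delta\le\delta_0$. The volume bound follows from (4), and the loss bound from (2). ∎

## C Proofs for Section 5

All homology and cohomology has coefficients in $\mathbb F_2$.

### C.1 The obstruction cocycle

If the directions of $F'$ and $F''$ are within $1/4$ of that of $F$, then
$$s(F,F')+s(F',F'')+s(F'',F)=0.\tag{6}$$
Indeed, the composite of the three linear projections is within $1/2$ of the identity, so its determinant is positive.

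It follows that $o$ vanishes on a triple of mutually adjacent vertices unless all three are loose. Let $W$ be saturated. The loose vertices of a clique lie either all inside or all outside $W$. On each clique, $o_W$ therefore equals either $o$ or $0$. So $o_W$ is a cocycle on the clique complex, and it is the sum of the cocycles of the clusters in $W$.

Put $\Omega=B(Z^\circ,\rho)$, and assign to each $x\in\Omega$ a nearest point $z(x)\in Z^\circ$. This map sends the vertices of a singular simplex of diameter at most $\rho$ to a clique. Such small simplices suffice to compute singular homology. Evaluating on their vertices makes $o_W$ a class in
$$H^2(\Omega,\ \Omega\setminus\bar B(W,\rho)).$$

### C.2 A surface near the solid vertices

Let $z$ be solid. Each unit ball around a probe has weight greater than $p_z$. It therefore contains a data point at which $|h_{z'}|<1$ for all $|z'-z|\le5R$. That point is within $2$ of all these $S_{z'}$, and its nearest net point belongs to $Z^\circ$.

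So every point of $S_z\cap B(z,R)$ is within $4$ of each such $S_{z'}$, and within $3$ of $Z^\circ$. Since the flats have equal dimension,
$$\|\Pi_{S_{z'}}-\Pi_{S_z}\|\le5/R,\qquad|g_{S_{z'}}-g_{S_z}|\le10\ \text{ on }B(z,R).\tag{7}$$
In particular, $Z^\circ\cap B(z,R)$ lies within $13$ of $S_z$.

Take a maximal $R/10$-separated set $\{z_i\}$ of solid vertices. Let $(\vartheta_i)$ be a partition of unity on the $R/10$-neighborhood of the solid vertices, with $\operatorname{supp}\vartheta_i\subset B(z_i,3R/10)$. The $z_i$ are locally within $13$ of a plane. Hence the overlap is bounded by an absolute constant, and we may take $\|D^j\vartheta_i\|=O(R^{-j})$.

Let $N'$ project onto the complement of the top two eigenvectors of $\sum_i\vartheta_i\Pi_{S_{z_i}}$. Let $\Sigma$ be the zero set of $\Psi=N'\sum_i\vartheta_ig_{S_{z_i}}$ in the $R/20$-neighborhood of the solid vertices.

For solid $z$, (7) gives $\|D^j(\Psi-g_{S_z})\|=O(R^{-j})$ on $B(z,R/10)$, for $j=0,1,2$. By the implicit function theorem, $\Sigma\cap B(z,R/20)$ is a graph over $S_z$ with $\|D^jf\|\le C_1R^{-j}$, where $C_1$ is absolute. We now fix $\rho=100(C_1+13)$ and $R\gg\rho$. For every solid $z$:

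- each point of $\Sigma$ or of $Z^\circ$ in $B(z,10\rho)$ is within $\rho/100$ of the other set;
- the nearest-point map to $\Sigma$ is well defined and continuous on $B(z,10\rho)$;
- $\Sigma\cap\bar B(z,4\rho)$ is compact and connected.

The last two statements hold because squared distance is strictly convex in the graph coordinates.

**Lemma C.1.** *Let $W$ be connected, saturated and entirely solid. Then $\operatorname{par}(W)=\langle o_W,[\Sigma]\rangle$, where $[\Sigma]$ is the fundamental class of $\Sigma$ along $\Sigma\cap\bar B(W,\rho)$. If this number is $0$, then $\langle o_W,c\rangle=0$ for every singular $2$-chain $c$ in $B(Z^\circ,\rho/2)$ whose boundary misses $B(W,5\rho)$.*

*Proof.* Subdivide such a chain $c$ and drop the simplices that miss $B(W,5\rho)$. Move the rest to $\Sigma$ along straight segments to nearest points. Points move by at most $0.51\rho$ and stay in $\Omega$. The boundary stays outside $\bar B(W,4\rho)$.

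We obtain a class in $H_2(\Sigma,\Sigma\setminus A)$, where $A=\Sigma\cap\bar B(W,4\rho)$ is compact and connected. This group is generated by the fundamental class. So $\langle o_W,c\rangle$ is either $0$ or $\langle o_W,[\Sigma]\rangle$.

This applies in particular to the chains in the definition of parity. Thus $\operatorname{par}(W)=1$ implies $\langle o_W,[\Sigma]\rangle=1$.

Conversely, triangulate $\Sigma$ finely and sum the triangles that meet $\bar B(W,7\rho)$. Replace each vertex $x$ by $z(x)$. The resulting chain satisfies the first two conditions in the definition of parity, and its value is $\langle o_W,[\Sigma]\rangle$. ∎

Proposition 11 follows, because $o_W$ is additive over clusters.

### C.3 Theorem 12(1)

Use $F_z^*$ and $g_z^*$ from Appendix A.3. Call $z$ *bad* if $M^*$ misses $B(z,13R+1)$, or if the directions of $F_z$ and $F_z^*$ differ by more than $1/100$. We claim that every bad or loose $z$ satisfies
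$$p_z\le C\sum_{|z''-z|\le3\rho}L_{z''}.\tag{8}$$

Let $|z'-z|\le5R$. The ball $B(z',7R)$ lies in $B(z'',13R)$ whenever $|z''-z|\le3\rho$. If $z$ is loose, apply Lemma 6 on this ball to $g_z$ and a disagreeing $g_{z''}$. If $z$ is bad and $F_z^*$ exists, apply it to $g_z$ and $g_z^*$. If $F_z^*$ does not exist, the whole weight of the ball is at most $L_z$. In each case, Proposition 5(2) and (1) bound $b_{z'}$ by the right side of (8). Summing over $z'$ proves the claim. So the bad and loose points have total price at most $C\varepsilon$.

Let $W$ be a connected component of the bad or loose vertices of $Z^\circ$. It is saturated. If some $z\in W$ is not solid, then $q_z\le p_z$. If some $z\in W$ has $\operatorname{dist}(z,M^*)\ge2R$, then $q_z\le L_z$. In either case, $W$ has an edge to the sink of length at most $2p_z+L_z$.

In the remaining case we show that $\operatorname{par}(W)=0$. The flat $F_z^*$ exists for every $z$ within $3\rho$ of $W$. Orient it so that $s(F_z,F_z^*)=0$ whenever $z$ is not bad. On edges between such vertices, put
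$$t(z,z')=s(F_z,F_{z'})+s(F_z^*,F_{z'}^*).$$
By (F2), the flats $F_z^*$ of adjacent vertices are almost parallel. So (6) shows that $o$ is the coboundary of $t$, and that $t$ vanishes on edges with no bad endpoint.

Let $t_W$ equal $t$ on edges that meet $W$, and $0$ on all other edges. If a triangle meets $W$, all its bad or loose vertices lie in $W$, so $t_W=t$ and $o_W=o$ on it. On other triangles both vanish. Thus $o_W(c)=t_W(\partial c)=0$ for every chain satisfying the first two conditions in the definition of parity. By Proposition 11, $W$ contains an even number of terminals.

Take a spanning tree of each $W$, and add its short sink edge if it has one. A tree contains a join for every even set of its vertices. These trees therefore contain a feasible edge set. Degrees in $Z^\circ$ are below $m$, so its length is at most $C\varepsilon$. With (1) and (8), this bounds the score. ∎

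### C.4 Theorem 12(2)

**Flattening and cutting.** Let $\mathcal P$ consist of the loose points of $Z$ and the endpoints in $Z^\circ$ of the edges of $J$. Put $Z^+=Z\cap\bar B(\mathcal P,5R)$. Cut the hole at $z\in\mathcal P\cap Z^\circ$ if $z$ is not solid or if $J$ joins $z$ to the sink.

Let $Y$ be the set of inliers outside the cut holes. The weight in these holes and the right side of (2) are both at most $C\cdot\mathrm{score}$.

Every component $W$ of $\mathcal P\cap Z^\circ$ is saturated. If no hole is cut at a vertex of $W$, then $W$ is entirely solid and no edge of $J$ leaves it. It then contains an even number of terminals, so $\operatorname{par}(W)=0$.

**Two plane fields.** Take $\tilde Q$ from Proposition 7 and put
$$Y_2=Y\cap B(\mathcal P,4R+1),\qquad U_2=B(Y,r)\cap B(\mathcal P,4R),\qquad U_3=B(Y,r)\setminus\bar B(\mathcal P,3R).$$
Near $Y_2$ we have $\operatorname{tr}Q=2.9$, so $\lambda_3(Q)<0.97$ and $E_2$ is defined. Proposition 8(1), with $N$ the projection onto $E_2^\perp$, gives a surface $\Gamma$ near $Y_2$. We take $r$ small in terms of the constants of that application.

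Each $y\in Y_2$ is within $1$ of some $z\in Z^+$. Since $|h_z(y)|\le\delta$, this $z$ belongs to $Z^\circ$. Hence $U_2\subset B(Z^\circ,2)$.

Let $x\in U_3$, and let $z\in Z$ satisfy $|x-z|\le\rho+2$. Then $z$ is not loose, so
$$\|\tilde Q(x)-\Pi_z\|\le0.1+0.01+\beta .$$
The span $E_3(x)$ of the top three eigenvectors is thus well defined, has bounded derivatives, and is within $1/4$ of the direction of $F_z$. By (3), $\langle v,DG\,v\rangle\ge|v|^2/2$ for $v\perp E_3$. On $U_2\cap U_3$ we have $E_2\subset E_3$.

**Lemma C.2.** *The line bundle $E_3\cap E_2^\perp$ on $U_2\cap U_3$ extends to a line bundle on $U_2$.*

*Proof.* Line bundles are classified by their first Stiefel–Whitney class $w_1$, and $E_2$ is defined on all of $U_2$. It therefore suffices to extend $w_1(E_3)$.

Orient $E_3(x)$ by projection from $F_{z(x)}$. By (6), $w_1(E_3)$ is represented by the cochain that assigns $s(F_{z(x)},F_{z(x')})$ to a small path from $x$ to $x'$. This cochain is defined on all of $U_2$. The obstruction to extending $w_1(E_3)$ is the class in $H^2(U_2,U_2\cap U_3)$ of its coboundary, which is $o=\sum_Wo_W$. The sum runs over the components of $\mathcal P\cap Z^\circ$.

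We show that $\langle o_W,c\rangle=0$ for every relative $2$-cycle $c$ and every $W$. If no hole is cut in $W$, this is Lemma C.1. Suppose that a hole is cut in $W$ and that $\langle o_W,c\rangle=1$.

The nearest-point map moves $c$ by less than $2r$ into the surface $\Gamma_0=\Gamma\cap B(Y_2,3r)$. For a closed subset $A\subset\Gamma_0$, the group $H_2(\Gamma_0,\Gamma_0\setminus A)$ is naturally isomorphic to the group of compactly supported continuous functions $A\to\mathbb F_2$ (Bredon, 1993, Thm. VI.7.8). Take $A=\Gamma_0\cap\bar B(W,2R)$. Then $c$ corresponds to a compact, relatively open set $K\subset A$. Since $\langle o_W,c\rangle=1$, the set $K$ meets $\bar B(W,\rho)$.

Let $z\in W$ be such that $K$ meets $B(z,R)$. On $K\cap\bar B(z,2R)$ we have $|h_z|\le4r$, so this set lies within $1/4$ of $S_z$.

We claim that $\pi_{S_z}$ is a local diffeomorphism on $K\cap B(z,2R-1)$. Let $x$ be a point of this set and $v$ a unit tangent vector at $x$. Some curve in $\Gamma\cap B(x,100r)$ joins $x$ to a point $x'=x+50rv+O(r^2)$. The set $K$ is open and closed along this curve, so $x'\in K$. Comparing $h_z(x)$ with $h_z(x')$ gives
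$$50r\,|(I-\Pi_{S_z})v|\le8r+100\eta r+Cr^2 .$$
So $|(I-\Pi_{S_z})v|<1/2$, which proves the claim.

Consider the part of the disc $S_z\cap B(z,3R/2)$ covered by the projection of $K\cap\bar B(z,2R)$. It is nonempty. It is open by the claim, and relatively closed by compactness. It is therefore the whole disc.

This has two consequences. First, every probe of $z$ is within $1/4+3r<1$ of $Y$, so no hole was cut at $z$. Second, $K$ contains a point within $4$ of $z$, so it meets $B(z',R)$ for every neighbor $z'$ of $z$. Since $W$ is connected, no hole was cut in $W$. This is a contradiction. ∎

**Realizing the extension.** Let $\ell$ be the extended bundle, with a metric that agrees with the given one on $U_2\cap U_3$. Let $\{y_i\}$ be a maximal $r/4$-separated subset of $Y\cap B(\mathcal P,4R-1)$. Over each ball $B(y_i,r)\subset U_2$, choose a unit section $\sigma_i$ of $\ell$. Let $\zeta_i$ be a cutoff supported in that ball and equal to $1$ on $B(y_i,r/2)$.

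By (4), each ball meets boundedly many others. We can therefore assign standard basis vectors $e_i$ of a new space $\mathbb R^C$ so that intersecting balls receive different vectors. For a unit vector $\sigma\in\ell_x$, put
$$e(\sigma)=\sum_i\zeta_i(x)\,\langle\sigma,\sigma_i(x)\rangle\,e_i .$$
Along a local unit section, the inner products are locally constant signs. So $e(\sigma)$ has bounded derivatives. Also $|e(\sigma)|\ge1$ on $B(Y,r/4)\cap B(\mathcal P,4R-2)$.

Let $\chi$ be the sum of the $\theta_z$ with $\operatorname{dist}(z,\mathcal P)\le3.5R$. On $B(Y,r/4)$, define a field of $3$-planes in $\mathbb R^n\oplus\mathbb R^C$ by
$$E=E_2\oplus\operatorname{span}\{(1-\chi)\sigma+\chi\,e(\sigma)\}$$
inside $B(\mathcal P,4R-2)$, and by $E=E_3$ outside $\bar B(\mathcal P,3.6R)$. Where $\chi<1$, we view $\sigma$ as a vector of $E_3\cap E_2^\perp$.

The definition does not depend on the sign of $\sigma$. The two formulas agree on their overlap, and $E$ has bounded first and second derivatives.

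Put $\hat G(x,t)=(G(x),t)$, and let $N(x,t)$ project onto $E(x)^\perp$. Since $E$ contains $E_2$ or equals $E_3$, we have $\langle v,D\hat G\,v\rangle\ge|v|^2/50$ on the range of $N$. None of these bounds depends on $\delta$. For small $\delta$, Proposition 8 therefore gives the manifold $M$. Its volume is at most $C|Z|$ by (4). By (2) and the bound on the holes, $L_0(M)\le C\cdot\mathrm{score}$. ∎

## D Proof of Theorem 13

Håstad (2001) proved the following for every $\xi>0$. Consider systems of $m_0$ equations $y_i+y_j+y_k=c$ over $\mathbb F_2$ in $n_0$ variables. It is NP-hard to distinguish those in which some assignment violates at most $\xi m_0$ equations from those in which every assignment violates at least $(1/2-\xi)m_0$.

**The region.** Remove the squares $(2i-1,2i)\times(1,2)$, $1\le i\le n_0$, from the rectangle $[0,2n_0+1]\times[0,3]$. Let $\mathcal K\subset\mathbb R^3$ be the product of the result with $[0,m_0+1]$. It is a union of unit cubes with one tunnel per variable.

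For equation $a$, take the union of the strip $[0,2n_0+1]\times[0,1]$ with the closed squares of its three variables. Let $\gamma_a$ be the boundary of this union, placed at height $a$. These lattice loops are disjoint. Each is homologous in $\mathcal K$ to the sum of the loops around its three tunnels.

Prescribe the sign $\sigma^0_{uv}=1$ on all edges of $\gamma_a$ except one. That edge receives $(-1)^c$, where $c$ is the right side of the equation.

For $u\in\mathbb Z^3$, let $e_u\in\mathbb R^8$ be the basis vector indexed by $u\bmod2$, and put
$$\zeta_u(x)=\prod_{j=1}^3\big(4/9-(x_j-u_j)^2\big)_+^3 .$$
On an edge $uv$ of $\gamma_a$, put $b(x)=\zeta_u(x)e_u+\sigma^0_{uv}\zeta_v(x)e_v$. These vectors span a line bundle on $\gamma_a$ with $w_1=c$.

**The data.** Let $1/h$ be a large integer constant. The data lie in $\mathbb R^3\oplus\mathbb R^{d-4}\oplus\mathbb R^8$ and are of two kinds.

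- *Base points*, of weight $m_0$: for $x\in\mathcal K\cap h\mathbb Z^3$, the point $(x,0,0)$ and its translates by $h$ along each axis of $\mathbb R^{d-4}$.
- *Band points*, of weight $1$: the points $(x,0,hb(x))$, for grid points $x$ on the edges of the loops.

**Completeness.** Take an assignment that violates at most $\xi m_0$ equations. Choose signs $\sigma_{uv}$ on the edges of $\mathcal K$ whose product is $1$ around every square face and $(-1)^{y_i}$ around tunnel $i$. Flipping all signs at a vertex preserves these products. Since the loops are disjoint, we can arrange that $\sigma=\sigma^0$ on all loops, except on one edge per violated equation.

On each cube we can write $\sigma_{uv}=\sigma_u\sigma_v$. For $x$ within $1/4$ of a cube, the vertices with $\zeta_u(x)\ne0$ are those of a face of that cube, possibly the whole cube. Hence
$$\ell(x)=\operatorname{span}\sum_u\sigma_u\zeta_u(x)e_u$$
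is a well-defined $C^2$ line field on $B(\mathcal K,1/4)$, with derivatives bounded by an absolute constant.

Let $N$ project onto $0\oplus0\oplus\ell(x)^\perp$, and put $G(p)=N(p)p$. Let $Y$ consist of all data except the band points of the exceptional edges. Then $G=0$ on $Y$, and $\langle v,DG\,v\rangle=|v|^2$ on the range of $N$.

Proposition 8 gives a $d$-manifold in $\mathbb R^{d+8}$ that contains $Y$. Its reach is at least a constant $\tau$ depending only on $d$. Its volume is at most $V=O_d(n_0m_0)$. Each exceptional edge costs at most $(1/h+1)h^2\le1$. So the loss is at most $\varepsilon:=\xi m_0$.

**Soundness.** Suppose that every assignment violates at least $m_0/3$ equations, and let $M$ have reach at least $\tau/C$. Choose $h$ small in terms of $d$ and $C$. If some base point is farther than $h^2$ from $M$, then $L(M)\ge m_0h^4$.

Otherwise $\mathcal K$ lies within $2h$ of $M$. The nearest-point map $\pi$ is continuous on $\mathcal K$, so $T_x=T_{\pi(x)}M$ defines a rank-$d$ bundle over $\mathcal K$.

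By (F2), a data point within $3h$ of $x$ and within $h^2$ of $M$ is within $O_{d,C}(h^2)$ of $\pi(x)+T_x$. Taking differences of base points shows that the coordinate vectors of $\mathbb R^{d-1}=\mathbb R^3\oplus\mathbb R^{d-4}$ are within $O_{d,C}(h)$ of $T_x$. Their projections span a trivial subbundle of rank $d-1$. Let $\ell$ be the quotient line bundle, and let $y_i$ be the value of $w_1(\ell)$ around tunnel $i$.

Suppose that all band points of $\gamma_a$ are within $h^2$ of $M$. The vector $b$ is Lipschitz on each edge and bounded away from zero. The same argument therefore shows that $\mathbb R^{d-1}\oplus\mathbb Rb(x)$ projects isomorphically onto $T_x$ for all $x\in\gamma_a$. So $\ell|_{\gamma_a}$ is isomorphic to the prescribed bundle, and $y$ satisfies equation $a$.

Each violated equation thus contributes at least $h^4$ to the loss. In both cases $L(M)\ge m_0h^4/3$. Choosing $\xi<\min\{1/6,\ h^4/(3C)\}$ gives $L(M)>C\varepsilon$. ∎
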